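# Coherent Estimation from Partially Ranked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities assigned to partial rankings of different types are coherent if a single distribution on permutations accounts for all of them. We determine when an arbitrary population can be estimated coherently, accurately and efficiently. This is always possible if each ranker reports at most two groups of tied items. With three groups, as in three-star ratings, no polynomial-time coherent estimator has a non-trivial error guarantee unless NP = RP. We extend this to a dichotomy for all families of types closed under item deletion and, under the exponential time hypothesis, classify arbitrary collections of types by a width parameter. We also show that excluding all contradictions among rankings of $n$ items with up to $R$ bars leaves a worst-case distance from coherence of order $\min\{1,\sqrt n/R\}$.

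**Keywords:** ranked data, marginal problem, non-parametric estimation, computational complexity

## 1. Introduction

Rankers who order the same items often leave different parts of the order unspecified. For example, six rankers of $n=6$ items might report

$$
\begin{array}{lll}
1|2|4|3|5,6\qquad & 1|2|3,4|6|5\qquad & 1,2|3|4|6|5\\
2|1|3|4|5,6 & 2|1|3,4|5|6 & 1,2|4|3|5|6,
\end{array}\tag{1}
$$

where bars denote preference and commas denote ties. Each column holds rankings of one type. The frequencies in any two columns can be produced by a population of full rankings, but those in all three cannot. Such a population would have to reverse exactly one out of every two of the pairs $\{1,2\},\{3,4\},\{5,6\}$. This paper asks when contradictions of this kind can be avoided without giving up accuracy or efficient computation.

Lebanon and Mao (2008) set out six requirements for a non-parametric estimator on many items. It should accept partial rankings, be coherent, combine different types, be statistically consistent, converge faster on simpler types, and be computationally feasible. Their kernel estimator is coherent by construction. Its consistency, however, is proved for full rankings only. It spreads a tied observation uniformly over the compatible permutations, and the resulting bias need not vanish as the sample grows. They also note that modeling several types directly requires linear constraints that exclude contradictions, and they leave these constraints undetermined.

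Later work extends kernel smoothing to missing items (Sun et al., 2012), assumes additional structure (Huang et al., 2012; Awadelkarim and Ugander, 2024), or treats incomplete or full rankings (Sibony et al., 2016; Clémençon and Irurozki, 2026). Non-parametric maximum likelihood for censored data is classical (Turnbull, 1976), but here it has $n!$ unknowns. For dichotomies it amounts to computing the entropy of a comparability graph, which is tractable (Kahn and Kim, 1995). Coherence is understood for dichotomies (Strassen, 1965) and for choice probabilities (Falmagne, 1978).

For general random variables, Vorob'ev (1962) characterized when locally compatible marginals are always coherent. Testing coherence is NP-hard (Pitowsky, 1991) and is closely tied to optimization (Liu, 2006; Roughgarden and Kearns, 2013). These results concern arbitrary tables, whereas an estimator must be accurate only on data that really come from a population. The closest hardness result of that kind known to us concerns private synthetic data (Ullman and Vadhan, 2011). We know of no earlier classification for partial rankings.

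Our results are as follows.

1. If each ranker has at most two groups of tied items, all six requirements can be met with no assumption on the population. The non-parametric maximum likelihood estimate is also computable in polynomial time (Theorem 1). This covers five of the six kinds of rankings listed by Lebanon and Mao.
2. For the sixth kind, trichotomies, the requirements are incompatible unless NP = RP, even for total variation error $0.99$. A family of types closed under item deletion is tractable exactly when all but boundedly many of its tied items lie in two groups (Theorem 2).
3. For arbitrary collections of types, the exponent of the running time is bounded exactly when the submodular width of an associated hypergraph is bounded (Theorem 3).
4. Coherence of three-level probabilities cannot be expressed by fewer than $(n!)^{\Omega(1)}$ linear inequalities (Proposition 3). Checking rankings with up to $R$ bars leaves a worst-case distance from coherence of order $\min\{1,\sqrt n/R\}$ (Theorem 4).
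5. For rating scales with random thresholds, coherent estimation to a fixed accuracy takes quasi-polynomial time, and this is essentially optimal (Theorem 5).

The lower bounds in items 3 and 5 assume the exponential time hypothesis. Item 4 is unconditional.

Sections 2 and 3 introduce the setting. We then construct the estimator, prove the two classifications, and turn to local constraints and random thresholds.

## 2. Partial Rankings and Chains

Let $[n]=\{1,\ldots,n\}$. A permutation $\pi\in\mathfrak S_n$ gives item $i$ the rank $\pi(i)$. It is determined by its top sets $S_k(\pi)=\{i:\pi(i)\le k\}$, which form a chain $\emptyset=S_0\subset\cdots\subset S_n=[n]$.

A partial ranking of type $\gamma=(\gamma_1,\ldots,\gamma_q)$ divides the items into ordered compartments of sizes $\gamma_1,\ldots,\gamma_q$. We identify it with the coset $F=\mathfrak S_\gamma\pi$ of permutations that agree with it. We identify its type with the set of *bars*

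$$J=\{\gamma_1,\ \gamma_1+\gamma_2,\ \ldots,\ \gamma_1+\cdots+\gamma_{q-1}\}\subseteq[n-1].$$

Thus $F$ prescribes $S_k$ for $k\in J$ and nothing else. These sets, together with $\emptyset$ and $[n]$, form the *chain of* $F$. For example, $3|1,4|2$ has bars $\{1,3\}$ and chain $\emptyset\subset\{3\}\subset\{1,3,4\}\subset[4]$.

Partial rankings are *consistent* if they contain a common permutation. This happens exactly when the union of their chains is a chain, and a common permutation is then easy to find.

**Definition 1** *A tie is a compartment with more than one item. The defect of a type is the sum of $\gamma_i-1$ over all compartments except the two largest.*

Defect zero means at most two ties. Examples are full rankings, selections of one item, top-$k$ lists, dichotomies, and lists of the top $k$ and bottom $t$ items. A type of defect at most $b$ omits two intervals of bars and at most $b$ further bars. There are therefore at most $n^{b+4}$ such types.

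## 3. Coherent Estimators

For a distribution $p$ on $\mathfrak S_n$, let $p_J$ be the induced distribution on partial rankings of type $J$. We measure error in total variation,

$$\|\mu-\nu\|=\sum_F\big(\mu(F)-\nu(F)\big)_+ . \tag{2}$$

Only the support of $\mu$ contributes to this sum.

A *design* $\Gamma$ is a set of types. Each ranker independently draws $\pi\sim p$ and reports it at a type in $\Gamma$ that is chosen independently of the rankings. A *table* $h=(h_J)_{J\in\Gamma}$ specifies a distribution for each type.

**Definition 2** *A table $h$ is coherent if there is a distribution $q$ on $\mathfrak S_n$ with $h_J=q_J$ for all $J\in\Gamma$. A coherent estimator is a randomized algorithm that outputs, on every data set, a description of a coherent table $(\hat p_J)$. Its running time bounds both producing the description and evaluating one entry. It has error $\varepsilon$ at $p$ if $\max_{J\in\Gamma}\|\hat p_J-p_J\|\le\varepsilon$ with probability at least $2/3$.*

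Our algorithms output a distribution $\hat p$ on permutations. Our lower bounds do not require this.

Call $p$ *$s$-sparse* if every $p_J$, $J\in\Gamma$, is supported on at most $s$ partial rankings. We always take $s\ge2$. By the Cauchy–Schwarz inequality, the empirical distribution $\tilde p_J$ of $m$ observations then satisfies

$$\mathsf E\|\tilde p_J-p_J\|\le\tfrac12\sqrt{s/m}. \tag{3}$$

Sparse populations are thus easy to estimate one type at a time, and any difficulty with them is due to coherence. In Section 4 the types of the rankers are given. In later sections the estimator is told $s$ and $\varepsilon$, and may request as many observations of each type as it has time to read.

The exponential time hypothesis (ETH) is used in the following form (see Impagliazzo et al., 2001): for some $a>0$, no randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{aN})$.

## 4. Efficient Estimation with Two Ties

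The computational core of the estimator is a search for the permutation that agrees with the largest weight of observations.

**Proposition 1** *Fix $b$. Given partial rankings $F$ of defect at most $b$ and rational weights $w_F\ge0$, a consistent subfamily of maximum weight can be found in polynomial time.*

**Proof** The task is to maximize $\sum_F w_F\mathbf 1\{\pi\in F\}$ over $\pi$. Ordering all but the two largest compartments in every possible way splits $F$ into at most $(b+1)!$ disjoint partial rankings of defect zero. Giving each the weight $w_F$ preserves the objective, so we may assume $b=0$.

Call a chain *saturated* if its sets have consecutive sizes. The chain of each $F$ is a union $A\cup M\cup B$ of saturated chains, where $A$ starts at $\emptyset$ and $B$ ends at $[n]$. If $F$ has fewer than two ties, take $M=\{\emptyset\}$.

In a consistent family, all the $A$ are contained in the longest one, $A^*$, and all the $B$ are contained in the longest one, $B^*$. Try every pair $A^*,B^*$ from the input whose union is a chain. Keep those $F$ for which $A\subseteq A^*$, $B\subseteq B^*$, and $A^*\cup M\cup B^*$ is a chain. A family of kept rankings is consistent exactly when the union of its middle parts $M$ is a chain.

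Form an acyclic graph on the kept middle parts. Draw an arc $M\to M'$ if $M\cup M'$ is a chain and the smallest and largest sets of $M'$ are strictly larger than the corresponding sets of $M$.

The union along any path $M_1\to\cdots\to M_l$ is a chain. To see this by induction, let $S\in M_j$. If $M_{j-1}$ has a set of the same size, that set equals $S$. Otherwise $S$ contains the largest set of $M_{j-1}$, and hence every set of $M_1,\ldots,M_{j-1}$.

Give the first node of a path the total weight of the kept rankings whose middle part it contains. Give an arc $M\to M'$ the total weight of those whose middle part lies in $M'$ but not in $M$. The nodes of a path that contain a given middle part are consecutive, because both endpoints increase along the path. Hence no ranking is counted twice, and the weight of a path is the weight of a consistent family.

Conversely, the inclusion-maximal middle parts of a consistent family form a path of at least that family's weight. A longest path computation completes the proof. ∎

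Now suppose that $m$ rankers report $F_1,\ldots,F_m$, of types $J_1,\ldots,J_m$. A ranker with $J\subseteq J_a$ also provides an observation of type $J$. Let $m_J$ be the number of such rankers and $\tilde p_J$ the empirical distribution of their observations.

**Theorem 1** *Fix $b$, let $0<\alpha<1$, and suppose that all reported types have defect at most $b$. A distribution $\hat p$, given as a list of weighted permutations, can be computed in polynomial time with the following property. For every $p$, with probability at least $1-\alpha$,*

$$\|\hat p_J-p_J\|\le 7\,\mathsf E\|\tilde p_J-p_J\|+7\sqrt{\frac{\log(3n^{b+4}/\alpha)}{m_J}} \tag{4}$$

*simultaneously for all types $J$ of defect at most $b$ with $m_J\ge2$.*

*In addition, $\sum_a\log q(F_a)$ can be maximized over all distributions $q$ on $\mathfrak S_n$, to within $\tau$, in time polynomial in $n$, $m$ and $\log(1/\tau)$.*

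**Proof** We first obtain confidence radii from the data. Fix $J$, and let $\Phi(l)$ be the expected error of an empirical distribution of $l$ observations from $p_J$. By Jensen's inequality, $\Phi(l)$ is non-increasing and $l\Phi(l)$ is non-decreasing.

Take $l=\lfloor m_J/2\rfloor\ge m_J/3$. Let $\Delta_J$ be the distance between the empirical distributions of two disjoint subsamples of size $l$. Jensen's inequality and the triangle inequality give

$$\Phi(m_J)\le\Phi(l)\le\mathsf E\Delta_J\le2\Phi(l)\le6\Phi(m_J).$$

Put $\Lambda=\log(3n^{b+4}/\alpha)$, and choose a rational $u_J$ between $\sqrt{\Lambda/l}$ and $1.01\sqrt{\Lambda/l}$. By the bounded differences inequality, except with probability $3e^{-\Lambda}$,

$$|\Delta_J-\mathsf E\Delta_J|\le u_J,\qquad \|\tilde p_J-p_J\|\le\Phi(m_J)+u_J .$$

With probability at least $1-\alpha$ this holds for all $J$. The radii $\rho_J=\Delta_J+2u_J$ then satisfy

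$$\|\tilde p_J-p_J\|\le\rho_J\le6\Phi(m_J)+3u_J. \tag{5}$$

Let $\mathcal F$ be the union of the supports of the $\tilde p_J$. Let $P\subseteq[0,1]^{\mathcal F}$ be the convex hull of the indicator vectors of consistent subfamilies. Subfamilies of consistent families are consistent, so negative weights can be discarded, and Proposition 1 maximizes any linear function over $P$.

By the equivalence of optimization and separation (Grötschel et al., 1988), we can solve linear programs over $P$ with additional variables and constraints in polynomial time. We can also write any rational point of $P$ as a convex combination of polynomially many vertices. Find $x\in P$ such that

$$\sum_{F\in\mathcal F\text{ of type }J}\big(\tilde p_J(F)-x_F\big)_+\le\rho_J\qquad\text{for all }J. \tag{6}$$

If there is none, output any point mass. Otherwise decompose $x$ into vertices, and replace each vertex by a permutation common to its subfamily. This gives a distribution $\hat p$ with $\hat p(F)\ge x_F$.

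When (5) holds, $x_F=p(F)$ is feasible for (6). By (2), the output satisfies $\|\tilde p_J-\hat p_J\|\le\rho_J$. Its error is therefore at most $7\Phi(m_J)+4u_J$, which implies (4).

For the likelihood, build $P$ from $F_1,\ldots,F_m$. At a maximizer $q$, the derivative toward any point mass is non-positive:

$$\sum_a \frac{\mathbf 1\{\pi\in F_a\}}{q(F_a)}\le m\qquad\text{for all }\pi.$$

Hence $q(F_a)\ge1/m$. It suffices to maximize $\sum_a\log x_{F_a}$ over the points of $P$ whose coordinates are all at least $1/m$. This function is concave and has a polynomially bounded gradient there, so the ellipsoid method applies. Decompose the result as before. ∎

Up to the factor 7 and a confidence term, one distribution is as accurate on every type as the frequencies of that type. By (3), it is consistent on type $J$ whenever $m_J$ grows faster than both $\log n$ and the support size of $p_J$. Simpler types converge faster, since they have fewer outcomes and more observations. The probability of any partial ranking is obtained by scanning the list.

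## 5. Binary Cubes in the Ranking Lattice

We next show that two ties is the limit. The tool is a copy of the binary cube inside $\mathfrak S_n$, on which censoring hides coordinates.

Fix disjoint pairs $a_i<b_i$ in $[n]$. For a bit vector $x$, let $\pi_x$ be the product of the transpositions $(a_i\ b_i)$ with $x_i=1$. A bar $k$ *sees* bit $i$ if $a_i\le k<b_i$. Let $V_J$ be the set of bits seen by the bars of $J$. For an arbitrary permutation $\pi$, define $\xi(\pi)_i=\mathbf 1\{\pi(b_i)<\pi(a_i)\}$.

**Proposition 2** *The partial ranking of type $J$ containing $\pi_x$ depends only on $z=x_{V_J}$. Denote it by $F_J(z)$. Every $\pi\in F_J(z)$ satisfies $\xi(\pi)_{V_J}=z$.*

*Consequently, let $h_J$ be the image under $F_J$ of a distribution $\mu$. For any distribution $q$ on $\mathfrak S_n$, the law of $\xi(\pi)_{V_J}$ under $q$ is within $\|h_J-q_J\|$ of $\mu$.*

**Proof** An unseen bit exchanges two items of one compartment. The two items of a seen bit lie in different compartments, so their order is the same throughout the coset. This proves the first part. In particular, the $F_J(z)$ are distinct and $q(\xi_{V_J}=z)\ge q(F_J(z))$. The second part follows from (2). ∎

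We will group bits into *registers*. A register of $B$ bits occupies a stretch of $L\ge2B$ consecutive ranks, and its $i$th bit uses the $i$th rank from each end. Different registers occupy disjoint stretches, so a bar sees bits of at most one register. The $L-2B+1$ central bars of a stretch see its whole register, and we call them *full*.

**Definition 3** *A family of types, with $n$ varying, is hereditary if it is closed under removing one item from a compartment and dropping the compartment if it becomes empty.*

**Theorem 2** *Let $\mathcal T$ be a hereditary family.*

*(a) If the defect is bounded on $\mathcal T$, then Theorem 1 applies to all data with types in $\mathcal T$.*

*(b) Otherwise, non-parametric maximum likelihood for types in $\mathcal T$ is NP-hard. Moreover, for every $\delta>0$ there is a constant $s$ such that, unless NP = RP, no coherent estimator running in time polynomial in $n$ and $|\Gamma|$ has error $1-\delta$ for all designs $\Gamma\subseteq\mathcal T$ and all $s$-sparse $p$.*

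To prove (b), we must generate data from a population without knowing its members. We use the random relabeling of colors from the zero-knowledge proof of Goldreich et al. (1991), together with two published results.

- For some $\eta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves an $\eta$ fraction of the edges monochromatic (Petrank, 1994).
- If a two-player game with a fixed answer alphabet has value at most a constant below 1, the value of its $\ell$-fold parallel repetition tends to zero with $\ell$, uniformly over such games (Raz, 1998).

**Proof** Part (a) is immediate. For (b), unbounded defect means that either the third largest compartment or the number of ties is unbounded. By heredity, $\mathcal T$ contains either all types with three compartments, or all types whose compartments have sizes 1 and 2.

In both cases, given a collection of registers, we can find for any two of them a type in $\mathcal T$ that sees exactly those two. In the first case, take one full bar from each stretch. In the second, use the layout $(a_i,b_i)=(2i-1,2i)$ instead. Take all even bars, together with the bars $2i-1$ for the bits that are to be seen.

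Given a graph, consider the following game. Draw a random ordered edge $(u,v)$. With probability $1/2$, ask the players for colors of $u$ and $v$ and require different answers. Otherwise ask both for a color of $u$ and require equal answers.

If the second player's coloring makes $(u,v)$ monochromatic, one of the two tests fails. On negative instances the value is thus at most $1-\eta/2$. Choose a constant $\ell$ for which the repeated game has value below $\delta/2$.

For each player and each question of the repeated game, create a register of $2\ell$ bits that holds an answer. For each possible question pair, put into $\Gamma$ a type $J$ that sees its two registers. Let $h_J$ be uniform on the rankings $F_J(z)$ that encode winning answers. There are at most $s=6^\ell$ of these, and the table $h$ is computable in polynomial time.

Suppose that the graph is 3-colorable. Fix a proper coloring, apply an independent uniform permutation of the colors in each of the $\ell$ coordinates, and fill all registers accordingly. On each question pair, the answers are uniform over the winning answers. The law $p$ of the resulting $\pi_x$ therefore satisfies $p_J=h_J$ for all $J\in\Gamma$.

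On a negative instance, any distribution $q$ on $\mathfrak S_n$ defines a randomized strategy through $\xi$. This strategy wins some question pair with probability below $\delta/2$. By Proposition 2, the corresponding type has $\|h_J-q_J\|>1-\delta/2$.

Now run the estimator on samples from $h$, and compute $\max_J\|h_J-\hat p_J\|$ using (2). On a positive instance, the samples come from an $s$-sparse population, so the result is at most $1-\delta$ with probability at least $2/3$. On a negative instance, coherence forces it above $1-\delta/2$. Hence NP = RP.

Finally, consider the data set that lists every element of the support of every $h_J$ once. Its likelihood under $q$ is at most its likelihood under the table $h$, with equality exactly when $q_J=h_J$ for all $J$. The maximum likelihood therefore distinguishes the two cases. ∎

In these instances every type has a bounded number of outcomes, and $O(\log n)$ observations per type reveal the table exactly with high probability. The obstacle is entirely computational.

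## 6. Arbitrary Designs and Submodular Width

A particular collection of trichotomies may still be easy. To classify arbitrary designs, we record how their bars are shared and ordered.

**Definition 4** *Let $k_1<\cdots<k_t$ be the bars used by a design. Its pattern is the hypergraph $H$ on $[t]$ with an edge $\{i:k_i\in J\}$ for each type $J$. The hypergraph $H^+$ is obtained by adding the path edges $\{i,i+1\}$.*

*A pattern has exponent $c$ if some coherent estimator has error $\varepsilon$ in time $O_H((ns/\varepsilon)^c)$, for all designs with that pattern, all $s$ and $\varepsilon$, and all $s$-sparse $p$.*

A *tree decomposition* of a hypergraph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a subtree. The *submodular width* of Marx (2013) is

$$\operatorname{subw}=\sup_f\ \min_{\text{tree decompositions}}\ \max_{\text{bags }U}f(U).$$

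The supremum is over monotone submodular $f$ with $f(\emptyset)=0$ and $f(e)\le1$ for every edge $e$.

**Theorem 3** *Every pattern $H$ has exponent $O(\operatorname{subw}(H^+))$. Under ETH, for every $c$ there is a $w$ such that no pattern with $\operatorname{subw}(H^+)\ge w$ has exponent $c$. Thus, under ETH, a class of patterns has bounded exponent if and only if $\operatorname{subw}(H^+)$ is bounded on it.*

The proof uses three published results. In the first two the hypergraph is fixed, and constant factors may depend on it.

**(A)** Suppose that each edge of a hypergraph of submodular width $w$ carries a list of at most $M$ allowed tuples. In time $M^{O(w)}$, the set of assignments satisfying all lists can be written as a union of sets, each specified by lists on the bags of a tree decomposition (Marx, 2013, Section 4; Abo Khamis et al., 2017).

**(B)** For every $\delta>0$ there is a $w$ such that the following holds for each hypergraph of submodular width at least $w$. Given a graph with a sufficiently large number $N$ of edges and no isolated vertices, one can compute in polynomial time a nonempty connected set $\psi(v)$ in the hypergraph for each graph vertex $v$. The sets of adjacent vertices intersect or meet a common hyperedge, and every hyperedge meets at most $\delta N$ of the sets (Marx, 2013, Sections 5 and 6).

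**(C)** Let a convex body $K\subset\mathbb R^D$ lie between the balls of radii $1/\kappa$ and $\kappa$ about the origin. Suppose a test accepts all points of $K$ and rejects all points farther than $\eta$ from $K$. Then a randomized algorithm finds the maximum of a unit linear functional over $K$ to within $\tau$. Its running time and the required $1/\eta$ are polynomial in $D$, $\kappa$ and $1/\tau$ (Lee et al., 2018). Liu (2006) used a reduction of this kind for quantum marginals.

**Proof** We begin with the upper bound. Take $m$ observations of each type, and let $\beta=\max_J\|\tilde p_J-p_J\|$. Regard the top sets at the bars as variables. On an edge of $H$, allow the observed partial rankings. On a path edge, allow the nested pairs of observed sets. Every solution is a chain and so extends to a permutation.

By (A) and dynamic programming on trees, we can maximize any sum of edge weights over the solutions in time $O_H((nm)^{O(w)})$, where $w=\operatorname{subw}(H^+)$. As in Theorem 1, the ellipsoid method then finds a distribution $\hat p$ on solutions that minimizes $\max_J\|\tilde p_J-\hat p_J\|$. If there are no solutions, output any point mass.

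Write $|H|$ for the number of types. Under $p$, the unobserved rankings of each type have mass at most $\beta$. Conditioning $p$ on being a solution therefore moves it by at most $|H|\beta$. It follows that $\hat p$ has error at most $(|H|+2)\beta$. By (3) and Markov's inequality, $m=O_H(s/\varepsilon^2)$ suffices.

For the lower bound, fix $\delta>0$. Suppose that $H^+$ is wide enough for (B) and that $H$ has exponent $c\ge1$. Given a 3-SAT formula with $N$ clauses, apply (B) to its variable–clause incidence graph. For each variable $v$ and each $e\in H$, put

$$W_v=\psi(v)\cup\bigcup_{C\ni v}\psi(C),\qquad U_e=\{v:W_v\cap e\ne\emptyset\}.$$

Each $W_v$ is connected in $H^+$, and $|U_e|\le9\delta N$. Every bar belongs to an edge of $H$, so the variables of each clause lie together in some $U_e$.

We now realize the pattern on $n=O_H(N)$ items. Split each $W_v$ into maximal runs of consecutive bars. For each run create a bit, with one item in the gap just before the run and one in the gap just after it. Add a filler item to every gap, including the two end gaps. Each bit is then seen by exactly the bars of its run.

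Encode an assignment by giving all bits of $v$ the value of $v$. At type $e$, this produces a partial ranking $G_e(z)$ that depends only on, and determines, the restriction $z$ of the assignment to $U_e$.

Suppose that an arbitrary $\pi$ lies in some $G_e(z_e)$ for every $e\in H$. We claim that the $z_e$ are restrictions of one assignment. By Proposition 2, all runs of $v$ that meet $e$ have the value $z_e(v)$ in $\xi(\pi)$. No path edge joins different runs of $W_v$. Its connectedness therefore links all its runs through edges of $H$, which proves the claim.

Write assignments as sign vectors $x$, and let $\chi_U(x)=\prod_{v\in U}x_v$. Let $K$ be the convex hull of the vectors $(\chi_U(x))_U$, where $U$ ranges over the nonempty subsets of the sets $U_e$. Its dimension is $D\le|H|2^{9\delta N}$, and it lies in $[-1,1]^D$. It also contains the $\ell_1$ unit ball, because $1+\sum_Uy_U\chi_U$ is a density with respect to the uniform distribution when $\|y\|_1\le1$. So we may take $\kappa=\sqrt D$ in (C).

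To test a point $y$, form

$$\mu_e(z)=2^{-|U_e|}\Big(1+\sum_{\emptyset\ne U\subseteq U_e}y_U\chi_U(z)\Big),$$

and reject if any value is negative. Otherwise let $h_e$ be the image of $\mu_e$ under $G_e$. Run the estimator on samples from $h$ with $s=\lceil2^{9\delta N}\rceil$, and accept if $\max_e\|h_e-\hat p_e\|\le\varepsilon$.

If $y\in K$, then $h$ comes from an $s$-sparse population. The test accepts with probability at least $2/3$, which can be amplified by repetition.

Conversely, suppose that the test accepts. A distribution underlying the output gives mass at least $1-|H|\varepsilon$ to permutations covered by the claim. Conditioning on these yields a distribution on assignments whose marginals are within $(|H|+1)\varepsilon$ of the $\mu_e$. Hence $y$ is within $2(|H|+1)\varepsilon\sqrt D$ of $K$.

The number of satisfied clauses is an affine function of $(\chi_U(x))_U$ with coefficient norm $O(N)$. By (C), we can find its maximum to within $1/3$ in time

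$$O_H\big((N2^{9\delta N})^{O(c)}\big),$$

where the constant in the exponent is absolute. For $\delta$ small enough in terms of $c$, this contradicts ETH. ∎

When types have at most $r\ge2$ bars, the submodular width lies between $(\mathrm{tw}+1)/r$ and $\mathrm{tw}+1$, where $\mathrm{tw}$ is the treewidth of $H^+$. The symmetric trichotomies $(k,n-2k,k)$ give a ladder, so their exponent is bounded.

The path edges matter. Trichotomies that share no bars form a matching, and their tables have no common marginals to compare. A matching together with a path can nevertheless have arbitrarily large treewidth.

## 7. Local and Global Contradictions

We now turn to the linear constraints that define coherence. The results of this section need no complexity assumption.

The table of all trichotomies has fewer than $3^n$ entries. One might hope to describe its coherence with a similar number of constraints.

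**Proposition 3** *Let $n\ge8$. Any system of linear constraints, with auxiliary variables allowed, that describes the coherent tables on all two-bar types has at least $1.5^{\,n(\log_2n-2)/8}=(n!)^{\Omega(1)}$ inequalities.*

**Proof** Any such description of $\operatorname{conv}\{ww^\top:w\in\{0,1\}^N\}$ has at least $1.5^N$ inequalities (Kaibel and Weltge, 2015, sharpening Fiorini et al., 2015). We show that this polytope is a linear image of the set of coherent tables.

Let $2^d\le n<2^{d+1}$. Label $2^d$ of the items by the elements of $\mathbb F_2^d$, and let $\phi(S)$ be the sum of the labels in $S$. For $1\le j\le2^{d-2}$, let $w_j(\pi)$ consist of the last $d-1$ coordinates of $\phi(S_{2j}(\pi))$. Together these form a string $w(\pi)$ of $N=2^{d-2}(d-1)$ bits.

Every string occurs. Prescribe $\phi(S_{2j})=(j\bmod2,\,w_j)$, so that each required increment is nonzero. The labeled items split into $2^{d-1}$ disjoint pairs whose sum is that increment. Fewer than $2^{d-1}$ items have been placed so far, so one of these pairs is unused and can be placed next.

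Each product of two bits of $w(\pi)$ is determined by two top sets. Thus $\mathsf E_p\,ww^\top$ is a linear function of the table, as required. ∎

A natural alternative is to exclude only the contradictions that are visible among rankings with few bars.

**Definition 5** *An $R$-local model is a table $h$ on all types with at most $R$ bars, such that deleting bars maps $h_J$ to $h_{J'}$ whenever $J'\subset J$. For $r\le R$, its distance from coherence is*

$$d_r(h)=\min_q\ \mathsf E_J\|h_J-q_J\|,$$

*where $J$ is a uniformly random set of $r$ bars.*

Our upper bound adapts correlation rounding (Barak et al., 2011; Manurangsi and Raghavendra, 2017). Independent rounding would not produce nested sets, so we use a Markov chain. We also condition on a grid of bars, which separates the sets and reduces their entropy.

**Proposition 4** *Let $r\ge2$ and $2r\le R\le n-1$. If every one-bar distribution of an $R$-local model $h$ has at most $s$ outcomes, then*

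$$d_r(h)\le C_r\sqrt{\frac{\min\{\log s,\ n/R\}}{R}} .$$

**Proof** Let $t=\lfloor(R-r)/2\rfloor$, so that $t+1\ge R/4$. Let $G$ consist of the positive multiples of $L=\lceil n/(t+1)\rceil$ below $n$. There are at most $t$ of them.

Write $X_k$ for the top set at bar $k$, and $\mathcal H$ for entropy under $h$. Entropies involving at most $R$ bars are well defined. Given $X_G$, each $X_k$ is determined by a subset of one compartment. Hence

$$\mathcal H(X_k\mid X_G)\le E:=\min\{\log s,\ L\log2\}.$$

Draw bars $k_1,k_2,\ldots$ independently and uniformly, and set

$$\eta_j=\mathsf E\,\mathcal H(X_{k_{j+1}}\mid X_G,X_{k_1},\ldots,X_{k_j}),\qquad 0\le j\le t+r-1.$$

These numbers are non-increasing and lie in $[0,E]$.

Condition on $X_G,X_{k_1},\ldots,X_{k_j}$, and compare the joint law of the next $r$ sets with the product of their marginals. By the chain rule, the expected relative entropy is

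$$r\eta_j-\sum_{i=0}^{r-1}\eta_{j+i}\le r(\eta_j-\eta_{j+r-1}).$$

The right side sums to at most $r^2E$ over $0\le j\le t$. We can therefore fix a set of bars $Z\supseteq G$, with $|Z|\le2t$, for which this expected relative entropy is at most $r^2E/(t+1)$.

Define $q$ as follows. Draw $X_Z$ from $h_Z$. Then generate $X_0,\ldots,X_n$ as a Markov chain with transitions $h(X_{k+1}\mid X_k,X_Z)$. Consecutive sets are nested, so the result is a permutation.

Given $X_Z$, each $X_k$ has the same law under $q$ as under $h$. The chain is deterministic at the bars of $Z$. Hence the sets at $r$ distinct bars are conditionally independent under $q$, provided that no two of the bars lie strictly inside the same compartment of $G$.

Two independent bars coincide or lie inside one compartment with probability at most $\max\{1,L-1\}/(n-1)\le1/(t+1)$. So $r$ independent bars are distinct and separated except with probability $\beta=\binom r2/(t+1)$. A uniform set of $r$ bars is obtained by conditioning on distinctness. For $\beta\le1/2$, Pinsker's and Jensen's inequalities give

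$$\mathsf E_J\|h_J-q_J\|\le2\sqrt{\frac{r^2E}{2(t+1)}}+2\beta .$$

For $\beta>1/2$ this bound is trivial. Since $L\le5n/R$, the proposition follows. ∎

**Theorem 4** *There is an absolute constant $c_0>0$ such that, for fixed $r\ge2$ and $2r\le R\le c_0n$,*

$$\max_{h\ R\text{-local}}d_r(h)=\Theta_r\!\left(\min\Big\{1,\frac{\sqrt n}{R}\Big\}\right).$$

The lower bound uses signs of locally defined Gaussian vectors, in the spirit of Charikar et al. (2009). Random sign interactions were used by Jain et al. (2019) to show that correlation rounding is tight.

**Proof** The upper bound follows from Proposition 4 with $s=2^n$. For the lower bound it suffices to treat two bars, since deleting bars cannot increase total variation.

Let $A$ be a large integer constant, $T=AR$, and $c_0=1/(4A)$. Use $T$ registers with stretch length $L=\lfloor n/T\rfloor\ge4$. Let each have $B$ bits, where $B$ is the largest odd integer not exceeding $\min\{R,L/4\}$. Write their contents as $x_1,\ldots,x_T\in\{\pm1\}^B$.

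We claim that there is a symmetric $T\times T$ matrix $Y$, with zero diagonal and signs elsewhere, such that:

- (i) every principal submatrix of order $R$ has operator norm at most $1/\rho:=6\sqrt{R\log(9eA)}$;
- (ii) for all contents, the average of $Y_{uv}\operatorname{sign}\langle x_u,x_v\rangle$ over $u<v$ is at most $3\sqrt{B/T}$.

Choose the signs independently and uniformly. For a unit vector $a$, Hoeffding's inequality gives $\mathsf P(|a^\top Ya|>\lambda)\le2e^{-\lambda^2/4}$. There are at most $(eA)^R$ submatrices. The norm of each is at most twice the largest absolute value of its quadratic form on a $1/4$-net of size at most $9^R$. Taking $\lambda=1/(2\rho)$ shows that (i) fails with probability at most $2(9eA)^{-5R/4}$.

By Hoeffding's inequality and a union bound, (ii) fails with probability at most $2^{BT}e^{-9BT/8}$. The two bounds sum to less than one, which proves the claim.

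For a set $U$ of at most $R$ registers, $I+\rho Y_U$ is a covariance matrix by (i). Draw $B$ independent centered Gaussian vectors with this covariance, and use their signs as the contents of these registers. The resulting laws agree under restriction. Proposition 2 therefore turns them into an $R$-local model $h$.

For $u\ne v$, the $B$ products $Y_{uv}x_{u,i}x_{v,i}$ are independent signs with mean $\theta=(2/\pi)\arcsin\rho\in[2\rho/\pi,\rho]$. The expected majority of $B$ independent signs of mean $\theta$ vanishes at $\theta=0$ and has derivative

$$B\binom{B-1}{(B-1)/2}2^{-(B-1)}(1-\theta^2)^{(B-1)/2}.$$

Since $\rho^2B\le1/36$, this derivative is at least a constant times $\sqrt B$ on $[0,\rho]$. So, for an absolute constant $c_1>0$,

$$\mathsf E_h\,Y_{uv}\operatorname{sign}\langle x_u,x_v\rangle\ge c_1\sqrt{\frac{B}{R\log(9eA)}}. \tag{7}$$

Fix $A$ so large that the bound $3\sqrt{B/(AR)}$ in (ii) is at most half of the right side of (7). Then the pair marginals of every distribution on contents are at average distance $\Omega(\sqrt{B/R})$ from the local ones.

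Each stretch has at least $L/2\ge n/(4T)$ full bars. Two random bars are thus full bars of any given pair of registers with probability at least $1/(16T^2)$. Proposition 2 now gives $d_2(h)=\Omega(\sqrt{B/R})$. Finally, $B=\Theta(\min\{R,n/R\})$. ∎

Thus a model can be additive under every refinement with up to $\sqrt n$ bars, while its probabilities for typical three-level ratings stay a constant distance from those of every population.

## 8. Rating Scales with Random Thresholds

The designs in Theorem 2 are chosen adversarially. A milder model of a scale with $r+1$ levels lets each ranker place $r$ bars uniformly at random. The natural loss is then the *average error* $\mathsf E_J\|\hat p_J-p_J\|$ over all types with $r$ bars. There are at most $n^r$ such types, so waiting for observations of each costs only a polynomial factor.

**Theorem 5** *Fix $r\ge2$, and consider $s$-sparse populations on the design of all types with $r$ bars.*

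*(a) A coherent estimator attains average error $\varepsilon$ in time $(ns)^{O_r(\varepsilon^{-2}\log s)}$.*

*(b) There is an $\varepsilon_r>0$ such that, under ETH, no coherent estimator attains average error $\varepsilon_r$ in time $(ns)^{O((\log s)^{1-\theta})}$ for any fixed $\theta\in(0,1]$.*

**Proof** We prove (a) here and (b) in Appendix A.

By (3), polynomially many observations ensure that $\max_J\|\tilde p_J-p_J\|\le\varepsilon/(8n)$ with probability at least $2/3$. Let $\Omega_k$ be the collection of observed top-$k$ sets, so that $|\Omega_k|\le s$. Conditioning $p$ on $S_k\in\Omega_k$ for all $k$ moves it by at most $\varepsilon/8$.

Take $R=O_r(\varepsilon^{-2}\log s)$ large enough that Proposition 4 gives distance at most $\varepsilon/2$. Find an $R$-local model $h$ that uses only the sets in the $\Omega_k$ and satisfies $\|h_J-\tilde p_J\|\le\varepsilon/4$ for all types in the design. This is a linear program of size $(ns)^{O(R)}$, and the conditioned $p$ shows that it is feasible.

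If $R\ge n-1$, then $h$ is already a distribution on permutations. Otherwise, form the distribution $q$ from the proof of Proposition 4 for every $Z$ with $|Z|\le R-2$, and output the one closest to $h$ in average error. Probabilities under $q$ are computed by summing over $X_Z$ and running the forward recursion of the chain.

The average error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/(8n)\le\varepsilon$. On data for which some $|\Omega_k|>s$ or the program is infeasible, output any point mass. ∎

Table 1 collects the computational results.

| Types of partial rankings | Coherent estimation | Assumption for lower bound |
|---|---|---|
| Bounded defect | Polynomial time, with accuracy (4) | |
| Hereditary, unbounded defect | No polynomial time, even for error $1-\delta$ | NP ≠ RP |
| A class of patterns $H$ | Bounded exponent iff $\operatorname{subw}(H^+)$ is bounded | ETH |
| $r\ge2$ random bars, small fixed average error | Time $(ns)^{(\log s)^{1\pm o(1)}}$ | ETH |

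Table 1: The cost of coherent estimation.

## 9. Discussion

Coherence costs little statistically: the program (6) can be written for any design, and its analysis uses only the number of types. Its computational cost depends sharply on how the ties are arranged. Top lists, bottom lists and approval sets can be combined freely in one efficient estimator. Unrestricted rating scales with three or more levels cannot, under standard complexity assumptions. For such data, an efficient method must restrict the population, weaken its notion of accuracy, or tolerate contradictions.

The lower bounds concern worst-case populations, and the algorithms have not been optimized for practical use. Theorem 3 determines when the exponent is bounded, but it does not determine the exponent itself or the dependence of the constant factor on the pattern. We have also assumed throughout that a ranker's type is independent of the underlying ranking.

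## Appendix A. The Lower Bound for Random Thresholds

With random bars, the reduction must simulate every set of $r$ registers, and relabeling colors no longer suffices. We hide a satisfying assignment by replicated secret sharing (see Maurer, 2006), following the use of simulated parties by Ishai et al. (2007). Locally simulable witnesses also appear in Dwork et al. (1992) and, for quantum marginals, in Broadbent and Grilo (2020).

Given a 3-SAT formula, introduce $3r+1$ parties and the following binary *wires*. All arithmetic is in $\mathbb F_2$.

- For each variable $v$ and each set $U$ of $r$ parties, there is a share $x_{v,U}$, held by all parties outside $U$. The shares represent the value $x_v=\sum_Ux_{v,U}$.
- For each clause $C$ and each unordered pair of parties $\{j,j'\}$, there is a wire $y_{C,jj'}$, held by those two parties.

A clause $C$ is satisfied exactly when a certain polynomial $Q_C(x)$ of degree at most three vanishes. Expand $Q_C$ in the shares. A monomial involves at most three sets $U$, so some party holds all of its factors. Hence $Q_C=\sum_jQ_{C,j}$, where party $j$ can evaluate $Q_{C,j}$. The *check* $(C,j)$ is

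$$\sum_{j'\ne j}y_{C,jj'}=Q_{C,j}. \tag{8}$$

Its wires are the $y_{C,jj'}$ and the shares held by $j$ of the variables in $C$.

**Proposition 5** *If wire values represent an assignment that violates $C$, then some check $(C,j)$ fails. If the formula is satisfiable, there is a distribution on wire values that passes all checks. Its marginal on the wires of any $r$ parties can be sampled in polynomial time from the formula alone.*

**Proof** Summing (8) over $j$ counts every $y$ twice and gives $Q_C(x)=0$. This proves the first statement.

For the rest, we use the fact that binary edge values with prescribed sums at the vertices of a connected graph exist whenever the prescribed sums add to zero. The number of solutions does not depend on those sums.

Fix a satisfying assignment. Choose the shares uniformly subject to representing it, and then choose the $y$ uniformly subject to (8).

A set $U_0$ of $r$ parties holds all shares except the $x_{v,U_0}$, so its shares are independent and uniform. Now condition on all shares, and take any values of the $y$ held by $U_0$ that pass the checks of $U_0$. For each clause, the sums still required at the other parties add to zero. These values therefore have the same positive number of extensions as any other such values.

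Hence the $y$ held by $U_0$ are uniform subject to the checks of $U_0$. Those checks involve only shares held by $U_0$, and sampling reduces to linear algebra. ∎

The grouping into about $\sqrt N$ registers below follows Aaronson et al. (2014) and Babichenko et al. (2016).

**Proof of Theorem 5(b)** We use the following form of the theorem of Dinur (2007). A 3-SAT formula with $N_0$ clauses can be transformed in polynomial time into one with $N=N_0(\log N_0)^{O(1)}$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable. Otherwise, every assignment violates at least $\eta N$ clauses, for a constant $\eta>0$.

Apply the construction above to the new formula. All constants below may depend on $r$. Join two checks if they share a wire. This graph has bounded degree, $\Theta(N)$ edges and no isolated vertices.

Give each party $T=\lfloor\sqrt N/\log N\rfloor$ registers. Assign each check independently and uniformly to a register of its party. With probability $1-o(1)$, every pair of registers, equal or distinct, spans $O(N/T^2)$ edges. To see this, split the graph into boundedly many matchings and apply Chernoff's bound within each, using $N/T^2\ge\log^2N$. It follows that each register has $O(N/T)$ checks.

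A register stores a separate copy of the wires of each of its checks. Pad all registers to $B=O(\sqrt N\log N)$ bits, and use stretches of length $4B$. Then $n=O(N)$, and every type has at most $s=2^{rB}$ outcomes of the form $F_J(z)$.

Call the contents of a set of registers *legal* if all their checks pass and all their copies of each wire agree. Call $F_J(z)$ legal if the registers seen in full by $J$ have legal contents in $z$. All other partial rankings are illegal.

A type sees registers of at most $r$ parties. We generate its observations with the sampler of Proposition 5, which can be run on any formula. If the formula is satisfiable, these are observations of an $s$-sparse population that gives mass one to the legal rankings of every type.

Suppose instead that every assignment violates $\eta N$ clauses. Take any permutation $\pi$, read the registers from $\xi(\pi)$, and give each wire the value of one of its copies. By Proposition 5, at least $\eta N$ checks fail under these values. Each such check either fails on its own copies or disagrees with a neighbor.

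So at least $\eta N/2$ edges have a failing endpoint or a disagreement. Only $O(N/T)$ edges lie inside registers, and each pair of registers spans $O(N/T^2)$ edges. Hence a constant fraction of the pairs of distinct registers have illegal contents.

At least half of the bars in each stretch are full. By Proposition 2, $\pi$ therefore lies in an illegal ranking for at least a $2\varepsilon_r$ fraction of the types, where $\varepsilon_r>0$ is a constant. The same bound holds on average under any distribution on permutations.

Run the estimator on the simulated data. Compute the mass it assigns to legal rankings, averaged over types, using at most $n^rs$ evaluations. For a satisfiable formula, the result is at least $1-\varepsilon_r$ with probability at least $2/3$. For an unsatisfiable formula, coherence makes it at most $1-2\varepsilon_r$.

An estimator with the running time in (b) would thus decide 3-SAT in time

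$$\exp\Big(O\big((\sqrt N\log N)^{2-\theta}\big)\Big)=2^{o(N_0)},$$

contradicting ETH. ∎

## References

S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Conference on Computational Complexity*, 2014.

M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In *Principles of Database Systems*, 2017.

A. Awadelkarim and J. Ugander. Statistical models of top-$k$ partial orders. arXiv:2406.15893, 2024.

Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *Innovations in Theoretical Computer Science*, 2016.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Foundations of Computer Science*, 2011.

A. Broadbent and A. B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. In *Foundations of Computer Science*, 2020.

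M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Symposium on Theory of Computing*, 2009.

S. Clémençon and E. Irurozki. Beyond Kemeny medians: Consensus ranking distributions. Definition, properties and statistical learning. arXiv:2602.10640, 2026.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. In *CRYPTO*, 1992.

J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18, 1978.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM*, 38(3), 1991.

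M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. Huang, A. Kapoor, and C. Guestrin. Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44, 2012.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. In *Symposium on Theory of Computing*, 2007.

V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In *Symposium on Theory of Computing*, 2019.

J. Kahn and J. H. Kim. Entropy and sorting. *Journal of Computer and System Sciences*, 51(3), 1995.

V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete and Computational Geometry*, 53, 2015.

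G. Lebanon and Y. Mao. Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429, 2008.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. In *Conference on Learning Theory*, 2018.

Y.-K. Liu. Consistency of local density matrices is QMA-complete. In *APPROX-RANDOM*, 2006.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *International Colloquium on Automata, Languages, and Programming*, 2017.

D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM*, 60(6), 2013.

U. Maurer. Secure multi-party computation made simple. *Discrete Applied Mathematics*, 154(2), 2006.

E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50, 1991.

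R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

T. Roughgarden and M. Kearns. Marginals-to-models reducibility. In *Advances in Neural Information Processing Systems*, 2013.

E. Sibony, S. Clémençon, and J. Jakubowicz. A multiresolution analysis framework for the statistical analysis of incomplete rankings. arXiv:1601.00399, 2016.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 1965.

M. Sun, G. Lebanon, and P. Kidwell. Estimating probabilities in recommendation systems. *Journal of the Royal Statistical Society C*, 61(3), 2012.

B. W. Turnbull. The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B*, 38(3), 1976.

J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *Theory of Cryptography Conference*, 2011.

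N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and its Applications*, 7(2), 1962.
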